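# The Query Complexity of Fair Cohort Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individually fair classifier accepts similar people with similar probabilities, but its user may see only accept/reject decisions. Bairaktari et al. [BLNSU20] showed how to select an optimal fair cohort of $k$ out of $n$ candidates when the probabilities themselves are available. We ask how many decisions are needed when they are not. We require exact fairness, exactly $k$ selections, and a $1-\varepsilon$ fraction of the optimal fair utility. For $k\le n/4$, we show that the answer is $\tilde\Theta(n/\varepsilon+n/(k\varepsilon^2))$ for linear utility and $\tilde\Theta(n+k^2/(n\varepsilon)+n/(k\varepsilon^2))$ for ratio utility. For linear utility, examining every candidate equally often costs $\tilde\Omega(n/\varepsilon^2)$ decisions.

## 1 Introduction

Individual fairness [DHPRZ12] requires that the acceptance probabilities of two people differ by no more than their distance in a similarity metric. Dwork and Ilvento [DI19] showed that this guarantee can be lost when a fair classifier becomes a component of a larger system. One of their examples is *cohort selection*, in which exactly $k$ of $n$ candidates must be chosen.

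Bairaktari, Langton, Nguyen, Smedemark-Margulies and Ullman [BLNSU20] added an objective to this problem. Suppose the classifier accepts candidate $i$ with probability $s_i$, called the *score* of $i$. As the metric is unknown, they require the selection probabilities $p_i$ to satisfy
$$|p_i-p_j|\le |s_i-s_j|\qquad\text{for all } i,j. \tag{1}$$
Subject to (1), they maximize either the *linear utility* $\sum_i p_is_i$ or the *ratio utility* $\min_i p_i/s_i$.

**Query Access.** Their algorithms take the real numbers $s_i$ as input. The classifier, however, is defined as a randomized map into $\{0,1\}$, and a user who can only run it never learns $s_i$ exactly. The PermuteThenClassify algorithm of [DI19] needs just one decision per candidate, but it can lose half of the optimal linear utility (Example 4). This raises the question we study.

> How many times must we run the classifier to select a cohort that satisfies (1) exactly and has a $1-\varepsilon$ fraction of the optimal utility?

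We answer it for both utilities, for all $k\le n/4$ and all $\varepsilon$ below an absolute constant. Tildes hide powers of $\log(n/\varepsilon)$, which we have not optimized.

**Linear Utility.** The query complexity is
$$\tilde\Theta\Big(\frac n\varepsilon+\frac{n}{k\varepsilon^2}\Big)$$
(Theorems 11 and 13). Thus $\tilde O(1/\varepsilon)$ queries per candidate suffice on average once $k\ge1/\varepsilon$, although estimating a score to within $\varepsilon$ takes order $1/\varepsilon^2$. The guarantee is multiplicative, however small the scores are.

This saving requires unequal scrutiny. Every fair, near-optimal algorithm must sometimes query a single candidate $\tilde\Omega(1/\varepsilon^2)$ times. In particular, estimating all scores from equally many samples and then running the algorithm of [BLNSU20] needs $\tilde\Omega(n/\varepsilon^2)$ queries.

**Ratio Utility.** The query complexity is
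$$\tilde\Theta\Big(n+\frac{k^2}{n\varepsilon}+\frac{n}{k\varepsilon^2}\Big)$$
(Theorems 14 and 15). So the two utilities, which are equally easy to optimize from scores, have different costs from decisions. For $\varepsilon^{-2}\le k\le\sqrt\varepsilon\,n$, they differ by a factor of $\tilde\Theta(1/\varepsilon)$.

These bounds concern the worst-case number of queries. The lower bounds $n$, $n/\varepsilon$ and $k^2/(n\varepsilon)$ (the last for $k\ge2$) also hold for the expected number. We do not claim this for $n/(k\varepsilon^2)$.

### 1.1 Techniques

**Exact Fairness.** With at most $Q$ queries, each $p_i$ is a polynomial of degree at most $Q$ in the scores. By Markov's inequality for polynomials, an additive violation of (1) of order $\varepsilon^2/Q^2$ is then a multiplicative violation of order $\varepsilon$, provided the algorithm is symmetric. Mixing with a uniform cohort removes it. We may therefore ignore sufficiently rare failures and still obtain exact fairness.

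**Upper Bounds.** When the scores sum to more than $k$, the linear optimum is a hinge, $p_i=(s_i-\tau)_+$. We estimate a smoothed hinge with negligible bias by giving a $4^{-j}$ fraction of the candidates $4^j$ times the basic number of queries. The estimates do not sum to $k$, and normalizing them would introduce a bias that may violate (1). We instead leave some probability unassigned and distribute it by an independent lottery. The chance of winning this lottery rises with the score only where the hinge is flat, so the combined slope stays at most one.

**Lower Bounds.** Near the corner of the hinge, a small change of score forces a rare selection to become several times more likely. This gives $n/\varepsilon$. Moreover, a candidate just above the corner must be treated differently according to whether it is alone there or has about $100k$ peers. Detecting those peers gives $n/(k\varepsilon^2)$.

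### 1.2 Related Work

**Fair Cohort Selection.** The closest works are [DI19] and [BLNSU20]. Dwork, Ilvento and Jagadeesan [DIJ20] study cohorts that feed into later decisions. Goldberg, Fanti and Shah [GFS26] use a clipped linear lottery, of the same form as the linear optimum, to make selection stable under changes to numerical scores. We know of no earlier bounds on the number of decisions needed to approach the fair optimum.

**Bandits.** Without fairness, finding $k\le n/2$ arms whose average mean is within an additive $\varepsilon$ of the best takes $\Theta(n/\varepsilon^2)$ samples at constant confidence [ZCL14]. The fair optimum is a lower benchmark, and our results show that for large $k$ it is cheaper to approach. Liu et al. [LRDMP17] impose a constraint like (1) on bandit algorithms. They satisfy it with high probability and additive slack $\eta$ after order $\eta^{-2}$ samples per arm. They also mix with the uniform distribution to reduce a Lipschitz constant.

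**Bernoulli Factories and Multilevel Estimation.** A Bernoulli factory [KO94] turns coins of unknown bias into a coin whose bias is a prescribed function of theirs. Huber's factory for linear functions [Hub16] is an earlier instance of a cost proportional to an inverse gap rather than its square. Combinatorial factories [NPS21, PN26] can sample a $k$-set with marginals $s$ under the promise $\sum_i s_i=k$. We have no such promise, and our query budget is fixed in advance.

Our lottery is a batched version of the Bernoulli race of [DHKN17]. Our hinge estimator adapts randomized multilevel estimation [RG15, BG15] with antithetic differences, which [BHR15] applied to piecewise linear functions of Bernoulli averages. We move the threshold between levels so that the estimate stays in $[0,1]$.

## 2 Preliminaries

### 2.1 Models

Throughout, $1\le k\le n/4$ and $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. We write
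$$\kappa=k/n,\qquad S=\sum_i s_i,\qquad \lambda=1-100\varepsilon,\qquad \ell=\ln(1/\varepsilon),\qquad z_+=\max\{z,0\}.$$

**Definition 1 (Fair Query Algorithm).** A *query* to candidate $i$ returns an independent Bernoulli$(s_i)$ bit. An algorithm with *budget* $Q$ makes at most $Q$ adaptive queries and outputs exactly $k$ candidates. Let $p_i(s)$ be the probability, over the answers and the algorithm's coins, that it selects $i$. The algorithm is *fair* if (1) holds for every $s\in[0,1]^n$.

**Definition 2 (Near-Optimality).** Let $U(p)$ be either $\sum_i p_is_i$ or $\min_{i:s_i>0}p_i/s_i$. A vector $p\in[0,1]^n$ is *feasible* if it sums to $k$ and satisfies (1). Let $\mathrm{OPT}$ be the largest utility of a feasible vector. An algorithm is *$(1-\varepsilon)$-optimal* if $U(p(s))\ge(1-\varepsilon)\mathrm{OPT}$ for every $s\ne0$.

We use the following results for known scores.

**Fact 3 ([BLNSU20]).** If $S\le k$, both utilities are maximized by $p_i^*=\min\{1,s_i+c^*\}$ with $c^*\ge0$. If $S\ge k$, linear utility is maximized by $p^*_i=(s_i-\tau)_+$ with $\tau\ge0$, and ratio utility by $p_i^*=ks_i/S$. The constants $c^*$ and $\tau$ are determined by $\sum_i p_i^*=k$. Moreover, dependent rounding turns any $x\in[0,1]^n$ with sum $k$ into a random $k$-set with marginals $x$.

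**Example 4.** Give $2k$ candidates, the *stars*, score $1$, and give everyone else score $1/2$. Selecting each star with probability $1/2$ is feasible and has linear utility $k$. PermuteThenClassify visits the candidates in random order and keeps those the classifier accepts until the cohort is full. For fixed $k$ and $n\to\infty$, the probability that it meets a star tends to zero, so its utility tends to $k/2$.

### 2.2 Estimation

Let $L=\lceil A\ln(n/\varepsilon)\rceil$, where $A$ is a large absolute constant chosen last. Implicit constants in the proofs depend on neither $A$ nor $s$. A quantity is *negligible* if it is at most $(nL/\varepsilon)^{O(1)}e^{-\Omega(L)}$. We write $\simeq$ for equality up to a negligible error, and *w.h.p.* for "except with negligible probability".

We use Bernstein's inequality as follows. Consider a sum of independent variables with total variance $v$, each within $M$ of its mean. For any fixed $c>0$, the sum is w.h.p. within $c(\sqrt{Lv}+LM)$ of its mean.

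Let $Y_T$ be the mean of $T$ queries to a candidate with score $s$. Since $\sqrt{Ls/T}\le\sqrt{Lt/T}+L/T+|s-t|$ for every $t\ge0$, w.h.p.
$$|Y_T-s|\le\tfrac1{200}\big(\sqrt{Lt/T}+L/T+|s-t|\big). \tag{2}$$
The function $s\mapsto\mathbb E\,\phi(Y_T)$ inherits the Lipschitz constant and any monotonicity of $\phi$, as one sees by coupling the queries monotonically.

Both of our algorithms begin with a *pilot*. It takes the mean $y_i$ of $m_0=\lceil L(1+1/(k\varepsilon^2))\rceil$ queries to each candidate and sets $\hat S=\sum_i y_i$. W.h.p.,
$$|y_i-s_i|\le 1/10\ \text{ for all } i,\qquad |\hat S-S|\le\varepsilon\max\{k,S\}. \tag{3}$$
We call the pilot *high* if $\hat S>(1+\varepsilon)k$ and *low* otherwise. Under (3), a high pilot implies $S>k$ and a low pilot implies $S\le(1+3\varepsilon)k$.

Our main subroutine is described and analyzed in the Appendix.

**Lemma 5.** Let $t\in[0,2]$ and $\varepsilon(t+\kappa)\le\delta\le1$. There are a function $h$ on $[0,1]$ and a procedure $\mathtt{hinge}(t,\delta)$, which queries one candidate and returns $Z\in[0,1]$, with the following properties.

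- **(a)** The function $h$ is nondecreasing and 1-Lipschitz. It satisfies $(s-t)_+\le h(s)\le(s-t+\delta)_+$, and $h(s)=s-t$ for $s\ge t+\delta$.
- **(b)** For a candidate with score $s$, we have $\mathbb EZ\simeq h(s)$, and w.h.p. $Z\le(s-t)_++1/10$.
- **(c)** For independent runs on a fixed set $I$ of candidates, w.h.p.
$$\Big|\sum_{i\in I}(Z_i-h(s_i))\Big|\le\varepsilon\Big(k+\sum_{i\in I:\,s_i>t-\delta}s_i\Big).$$
- **(d)** W.h.p. these runs use $O\big(L^4(|I|(1+t/\delta)+n/(k\varepsilon^2))\big)$ queries.

### 2.3 From Approximate to Exact Fairness

An algorithm is *symmetric* if permuting the scores permutes its selection probabilities.

**Lemma 6.** Suppose a symmetric algorithm with budget $Q\ge1$ satisfies $|p_i-p_j|\le|s_i-s_j|+\varepsilon^2/(16Q^2)$ for all $s,i,j$. Then replacing its output by a uniform cohort with probability $\varepsilon$ makes it fair.

*Proof.* Fix all scores except $s_i=z$. Given its coins, the algorithm is a decision tree of depth at most $Q$. Hence $p_i-p_j$ is a polynomial in $z$ of degree at most $Q$. By symmetry it vanishes at $z=s_j$, so it equals $(z-s_j)q(z)$ for a polynomial $q$. Let $M=\max_{[0,1]}|q|$. Markov's polynomial inequality [BE95] gives $|q'|\le2Q^2M$ on $[0,1]$.

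Put $\theta=\varepsilon/(8Q^2)$. The hypothesis gives $|q(z)|\le1+\varepsilon/2$ whenever $z\in[0,1]$ and $|z-s_j|\ge\theta$. Every point of $[0,1]$ is within $2\theta$ of such a point. Thus $M\le1+\varepsilon/2+\varepsilon M/2$, which implies $(1-\varepsilon)M\le1$. The replacement multiplies $p_i-p_j$ by $1-\varepsilon$. ∎

A *proposal* is a query procedure that treats the candidates symmetrically and outputs $x\in[-3n,3n]^n$ with $\sum_i x_i=k$. It is *valid with target* $\bar p=\bar p(s)\ge0$ if, for every $s$,

- $x\in[0,1]^n$ w.h.p.,
- $\mathbb Ex\simeq\bar p$, and
- $\bar p$ satisfies (1) up to a negligible additive error.

**Corollary 7.** Suppose a valid proposal w.h.p. uses at most $Q=(nL/\varepsilon)^{O(1)}$ queries. Then there is a fair algorithm with budget $Q$ and $p\ge(1-\varepsilon)\bar p$.

*Proof.* Run the proposal and apply dependent rounding to $x$. If it would exceed the budget, or if $x\notin[0,1]^n$, output a uniform cohort instead. This algorithm is symmetric and has marginals $\simeq\bar p$. For large $A$, Lemma 6 applies. The extra probability $\varepsilon\kappa$ that it gives each candidate exceeds the negligible error. ∎

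It suffices to check validity and utility conditionally on each successful outcome of an initial phase that succeeds w.h.p. Indeed, averaging the conditional targets preserves (1), and both utilities are concave.

### 2.4 Change of Measure

The lower bounds use two ways of comparing rare events.

**Lemma 8.** Fix an algorithm and an event $E$ determined by its coins and the answers it receives.

- **(a)** Suppose $s$ and $s'$ differ only in coordinate $j$, with $\mathbb P_s(E)\le\varepsilon$ and $\mathbb P_{s'}(E)\ge4\varepsilon$. Then, under $s$, the expected number of queries to $j$ is at least $\varepsilon s'_j(1-s'_j)/(s_j-s_j')^2$.
- **(b)** Suppose the candidates in a set $K$ have a common score $b\in(0,2/3]$ under $s$, and together they never receive more than $N$ queries. Let $|\gamma|\le30\varepsilon$ and $\rho\in(0,1]$. Let $\mathbb P'$ be the law of the run when each score in $K$ is first replaced by $(1+\gamma)b$ independently with probability $\rho$. If $\mathbb P_s(E)\ge4\varepsilon$ and $\mathbb P'(E)\le\varepsilon$, then $N=\Omega(1/(\rho b\varepsilon^2\ell))$.

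*Proof.* (a) Let $N_j$ be the number of queries to $j$, and let $\mathrm{kl}$ be binary relative entropy. The chain rule and data processing give the standard inequality [KCG16]
$$\mathbb E_s[N_j]\,\mathrm{kl}(s_j,s'_j)\ge\mathrm{kl}(\mathbb P_s(E),\mathbb P_{s'}(E)).$$
The right side is at least $\mathrm{kl}(\varepsilon,4\varepsilon)\ge(3-\ln4)\varepsilon\ge\varepsilon$. Now use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

(b) To each answer from $K$ assign a factor $1+\xi$, where $\xi=\gamma$ for a 1 and $\xi=-\gamma b/(1-b)$ for a 0. Under $s$ and given the past, $\mathbb E\xi=0$, $\mathbb E\xi^2\le3b\gamma^2$ and $|\xi|\le2|\gamma|$. Let $\Lambda_i$ be the product of the factors of candidate $i$, and let $\Lambda=\prod_i\Lambda_i$. By weighted AM–GM,
$$\frac{d\mathbb P'}{d\mathbb P_s}=\prod_{i\in K}(1-\rho+\rho\Lambda_i)\ge\Lambda^\rho .$$

Put $\alpha=3\rho\ell$. As $\varepsilon\ell$ is small, Taylor's theorem gives $(1+\xi)^{-\alpha}\le1-\alpha\xi+\alpha(\alpha+1)\xi^2$. Applying this query by query,
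$$\mathbb E_s\Lambda^{-\alpha}\le\exp\big(3\alpha(\alpha+1)b\gamma^2N\big)\le\exp(36\rho\ell^2b\gamma^2N).$$
If $N\le c/(\rho b\varepsilon^2\ell)$ for a small constant $c$, this is at most $e^\ell$. Then $\mathbb P_s(\Lambda^\rho<1/2)\le e^\ell8^{-\ell}\le\varepsilon$. Hence $\mathbb P'(E)\ge(4\varepsilon-\varepsilon)/2>\varepsilon$, a contradiction. ∎

## 3 Linear Utility

We treat low and high pilots separately and then prove the lower bounds. The algorithm for a low pilot serves both utilities.

### 3.1 Small Total Score

Here the goal is to imitate $\min\{1,s_i+c^*\}$. Only $O(k)$ candidates can be near the cap at $1$, so only they need $\mathtt{hinge}$.

Let $H=\{i:y_i\ge1/2\}$. For $c\in[0,\kappa]$, we draw a vector $X(c)$ from fresh queries as follows.

- For $i\in H$, run $\mathtt{hinge}(c,\varepsilon)$ on the *negated* answers of $i$, and set $X_i=1-Z_i$.
- For $i\notin H$, let $X_i$ be $c$ plus the mean of $m_0$ queries.

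**Algorithm 1: Proposal after a Low Pilot**

1. Start with $[\mathrm{lo},\mathrm{hi}]=[0,\kappa]$. While $\mathrm{hi}-\mathrm{lo}>\varepsilon\kappa$, draw $X(c)$ at the midpoint $c$. Set $\mathrm{hi}\gets c$ if $\sum_iX_i\ge(1+8\varepsilon)k$, and $\mathrm{lo}\gets c$ otherwise.
2. Draw $X(\mathrm{hi})$ and output $x_i=\lambda X_i+\frac1n\big(k-\lambda\sum_jX_j\big)$.

**Lemma 9.** Given a low pilot satisfying (3), Algorithm 1 is valid, and its target satisfies $\bar p\ge(1-102\varepsilon)p^*$ for either utility. W.h.p. it uses $O\big(L^5(n+k^2/(n\varepsilon)+n/(k\varepsilon^2))\big)$ queries.

*Proof.* Members of $H$ have $s_i\ge0.4$, so $|H|\le3k$. All other candidates have $s_i\le0.6$. There are $O(L)$ draws, so the query bound follows from Lemma 5(d).

Let $f_c(s)=1-h(1-s)$, where $h$ belongs to $\mathtt{hinge}(c,\varepsilon)$. By Lemma 5(a), $f_c$ is 1-Lipschitz, equals $s+c$ for $s\le0.6$, and satisfies
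$$\min\{1,s+c\}-\varepsilon\le f_c(s)\le\min\{1,s+c\}.$$
Consequently $\mathbb EX_i\simeq f_c(s_i)$ for every $i$, and $f_c(s)\ge(1-2\varepsilon)\min\{1,s+c\}$.

Put $\Gamma(c)=\sum_i\min\{1,s_i+c\}$. W.h.p. every draw has $|\sum_iX_i-\Gamma(c)|\le8\varepsilon k$. The bias contributes at most $3\varepsilon k$, the fluctuation on $H$ at most $4\varepsilon k$ by Lemma 5(c), and the fluctuation outside $H$ at most $\varepsilon k$ by Bernstein's inequality.

The search therefore maintains $\Gamma(\mathrm{lo})\le(1+16\varepsilon)k$ and $\Gamma(\mathrm{hi})\ge k$, both of which hold initially. Condition on its success and let $c=\mathrm{hi}$. Since $\Gamma$ is $n$-Lipschitz, $k\le\Gamma(c)\le(1+17\varepsilon)k$.

In the last draw, w.h.p. $X\in[0,1]^n$ and $0\le k-\lambda\sum_jX_j\le108\varepsilon k$. As $\kappa\le1/4$, this gives $x\in[0,1]^n$. The target is
$$\bar p_i=\lambda f_c(s_i)+\tfrac1n\Big(k-\lambda\sum_jf_c(s_j)\Big).$$
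It satisfies (1), and its second term is nonnegative.

Finally, $p_i^*\le\min\{1,s_i+c\}$. If $S\le k$, this holds because $\Gamma(c)\ge k$ implies $c\ge c^*$. If $S>k$, it holds because $p_i^*\le s_i$. ∎

### 3.2 Large Total Score

Now the goal is to imitate $(s_i-\tau)_+$. Algorithm 2 locates a threshold, assigns slightly too little probability according to a hinge, and divides the remainder among lottery tickets. Candidates far above the threshold are kept out of the lottery because they may have no room for a ticket. Blank tickets keep the value of a ticket small when few candidates are eligible.

**Algorithm 2: Proposal for Linear Utility after a High Pilot**

1. Start with $[\mathrm{lo},\mathrm{hi}]=[0,1]$. While $\mathrm{hi}-\mathrm{lo}>\varepsilon\kappa$, let $z$ be the midpoint and run $\mathtt{hinge}(z,\varepsilon(z+\kappa))$ on everyone. Set $\mathrm{lo}\gets z$ if $\sum_iZ_i>(1+2\varepsilon)k$, and $\mathrm{hi}\gets z$ otherwise.
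2. Set $\delta=2\varepsilon(\mathrm{hi}+\kappa)$ and $t=\mathrm{hi}+3\delta$. Run $\mathtt{hinge}(t,\delta)$ on everyone, and let $R=k-\lambda\sum_iZ_i$.
3. Set $\omega=\varepsilon\kappa/\delta$, $T=\lceil L(t+\delta)/\delta^2\rceil$, $N=\lceil L^2(\delta n+1/\omega)\rceil$ and
$$\phi(y)=\Big(1-\frac{\operatorname{dist}(y,[t-6\delta,\ t+1/3])}{200\delta}\Big)_+ .$$
Toss a fair coin $N$ times. On heads, pick a uniform candidate, take the mean $y$ of $T$ fresh queries, and give that candidate a ticket with probability $\phi(y)$. On tails, issue a blank ticket with probability $\omega$.
4. Let $q_i$ be the fraction of all tickets held by $i$, plus $1/n$ times the fraction that are blank. If there are no tickets, let $q_i=1/n$. Output $x_i=\lambda Z_i+Rq_i$.

**Lemma 10.** Given a high pilot satisfying (3), Algorithm 2 is valid, and its target has linear utility at least $(1-O(\varepsilon))\mathrm{OPT}$. W.h.p. it uses $O\big(L^5(n/\varepsilon+n/(k\varepsilon^2))\big)$ queries.

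*Proof.* Every call to $\mathtt{hinge}$ meets the hypotheses of Lemma 5, so $t/\delta\le1/\varepsilon$ in every call. There are $O(L)$ rounds of calls, and Step 3 costs at most $NT=O\big(L^3(n/\varepsilon+n/(k\varepsilon^2))\big)$. This gives the query bound.

*The threshold.* For real $z$, let $F(z)=\sum_i(s_i-z)_+$. A round of calls with any admissible parameters $(t,\delta)$ w.h.p. satisfies
$$(1-\varepsilon)F(t+2\delta)-\varepsilon k\le\sum_iZ_i\le(1+\varepsilon)F(t-2\delta)+\varepsilon k. \tag{4}$$
Both sides follow from Lemma 5(c) and $\varepsilon t\le\delta$. For the upper bound, take $I=[n]$ and note that $h(s)+\varepsilon s\le(1+\varepsilon)(s-t+2\delta)$ for $s>t-\delta$. For the lower bound, take $I=\{i:s_i>t+2\delta\}$, where $h(s_i)-\varepsilon s_i\ge(1-\varepsilon)(s_i-t-2\delta)$, and discard the other terms, which are nonnegative.

By (4), the search w.h.p. maintains
$$F(\mathrm{lo}-2\varepsilon(\mathrm{lo}+\kappa))\ge k,\qquad F(\mathrm{hi}+2\varepsilon(\mathrm{hi}+\kappa))\le(1+5\varepsilon)k.$$
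These hold initially because $F(0)=S>k$ and $F(1)=0$. Condition on the success of the search. The parameters of Step 2 then satisfy
$$F(t-5\delta)\ge k,\qquad F(t-2\delta)\le(1+5\varepsilon)k,\qquad \delta\le\min\{2\varepsilon(t+\kappa),\,2.5\varepsilon\}. \tag{5}$$

*The remainder.* Let $g(s)=\mathbb E\phi(Y_T)$ and $G=\sum_ig(s_i)$. By (2), w.h.p. $|Y_T-s|\le(\delta+|s-t|)/100$. Hence
$$g\simeq1\text{ on }[t-5\delta,\,t+1/4],\qquad g\simeq0\text{ outside }[t-300\delta,\,t+1/2]. \tag{6}$$
Let $r$ be the number of scores above $t-5\delta$. At most $4F(t)\le4(1+5\varepsilon)k$ scores exceed $t+1/4$, so $r\le G+5k$. Also $F(t+2\delta)\ge k-7\delta r$. Now (4), (5) and $\delta\omega n=\varepsilon k$ give, w.h.p.,
$$0\le R\le102\varepsilon k+7\delta r\le\min\{100\varepsilon n,\ 200\delta(G+\omega n)\}. \tag{7}$$
The same bounds hold for $\bar R=k-\lambda\sum_ih(s_i)$, because $F(t)\le\sum_ih(s_i)\le F(t-\delta)$.

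*The range of $x$.* The expected number of tickets is $N(G+\omega n)/(2n)\ge L^2/2$. W.h.p. at least half that many are issued, so by (7) each carries at most $800\delta n/N$ of the remainder. W.h.p. no candidate holds more than $N/n+L$ tickets. A candidate's own tickets thus contribute at most $800\delta+800/L\le1/10$. Blank tickets contribute at most $R/n\le100\varepsilon$.

A candidate without a ticket therefore has $x_i\le\lambda+100\varepsilon=1$. By (6), w.h.p. every ticket holder has $s_i\le t+1/2$, and then $Z_i\le0.6$ by Lemma 5(b). So w.h.p. $x\in[0,1]^n$.

*Fairness.* Given their number, the tickets are independent and identically distributed. Each belongs to $i$ with probability $g(s_i)/(G+\omega n)$ and is blank with probability $\omega n/(G+\omega n)$. Since $q$ is independent of $R$, we have $\mathbb Ex_i\simeq\bar p_i:=f(s_i)$, where
$$f(s)=\lambda h(s)+\nu\,(g(s)+\omega),\qquad \nu=\frac{\bar R}{G+\omega n}\in[0,200\delta].$$
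Note that $\sum_i\bar p_i=k$ and that $\nu g$ is 1-Lipschitz.

For $s\le t-\delta$ we have $h(s)=0$, so $f$ is 1-Lipschitz there. For $s\ge t-\delta$, w.h.p. $Y_T\ge t-6\delta$, and so $g(s)\simeq g_1(s):=\mathbb E\phi(\max\{Y_T,t\})$. The function $\nu g_1$ is nonincreasing and 1-Lipschitz, while $\lambda h$ is nondecreasing and 1-Lipschitz. Their sum is therefore 1-Lipschitz. Splitting any interval at $t-\delta$ proves (1) up to a negligible error.

*Utility.* Let $V=\sum_i(s_i-t)_+^2$. By (5), $\tau\ge t-5\delta$, so $p_i^*\le(s_i-t)_++5\delta$. Therefore
$$\mathrm{OPT}=kt+\sum_ip_i^*(s_i-t)\le kt+V+5\delta F(t)\le kt+V+10\delta k.$$
We split $\sum_i\bar p_i(s_i-t)$ into three parts.

1. Scores of at least $t$ contribute at least $\lambda V$.
2. Scores in $[t-300\delta,t)$ contribute at least $-300\delta k$.
3. Lower scores have $\bar p_i\simeq\nu\omega\le200\varepsilon\kappa$. They contribute at least $-200\varepsilon kt$, up to a negligible error.

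Bounding the negligible error by $\delta k$, we obtain
$$\sum_i\bar p_is_i\ge(1-200\varepsilon)(kt+V)-301\delta k.$$
The uniform cohort shows that $\mathrm{OPT}\ge\kappa S\ge\kappa k$. Hence (5) gives $\delta k\le2\varepsilon(kt+V+\mathrm{OPT})$. Substituting this into the last two displays proves the claim. ∎

**Theorem 11.** There is a fair algorithm that is $(1-\varepsilon)$-optimal for linear utility and has budget
$$O\Big(\Big(\frac n\varepsilon+\frac n{k\varepsilon^2}\Big)\log^5\frac n\varepsilon\Big).$$

*Proof.* Run the pilot, followed by Algorithm 1 if it is low and Algorithm 2 if it is high. By Lemmas 9 and 10, this is a valid proposal whose target has utility at least $(1-O(\varepsilon))\mathrm{OPT}$. Apply Corollary 7 and rescale $\varepsilon$ by a constant. ∎

**Corollary 12.** The algorithm of Theorem 11 is individually fair for every metric $\mathcal D$ for which the classifier is.

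*Proof.* We have $|p_i-p_j|\le|s_i-s_j|\le\mathcal D(i,j)$. ∎

### 3.3 Lower Bounds

All three bounds below come from perturbing Example 4.

**Theorem 13.** Consider a fair algorithm with budget $Q$ that is $(1-\varepsilon)$-optimal for linear utility.

- **(a)** $Q=\Omega(n/\varepsilon)$.
- **(b)** If it never queries any one candidate more than $N$ times, then $N=\Omega(1/(\varepsilon^2\ell))$.
- **(c)** $Q=\Omega(n/(k\varepsilon^2\ell))$.

*Proof.* Take $2k$ stars with score $1$ and $n'=n-2k\ge2k$ *ordinary* candidates, and put $\delta=15\varepsilon$. For a set $B$ of ordinary candidates, let $s^B$ give score $1/2+\delta$ to $B$ and score $1/2$ to the other ordinary candidates. We first establish three consequences of fairness and near-optimality.

1. *Under $s^\emptyset$, each ordinary candidate has $p_j\le\varepsilon$.* Here $\mathrm{OPT}=k$, so the ordinary candidates have total probability at most $2\varepsilon k$. By fairness they share it equally.

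2. *Under $s^{\{j\}}$, we have $p_j\ge4\varepsilon$.* Giving $\delta$ to $j$ and $1/2-\delta/(2k)$ to each star is feasible, so $\mathrm{OPT}\ge k-\delta/2$. The ordinary candidates other than $j$ therefore have total probability at most $\delta+2\varepsilon k$. By fairness, each star has probability at most $p_j+1/2-\delta$. Hence
$$k\le2k(p_j+1/2-\delta)+p_j+\delta+2\varepsilon k,$$
which gives $p_j\ge\delta/3-\varepsilon=4\varepsilon$.

3. *Under every $s^B$, the ordinary candidates have total probability $\mu\le48\varepsilon k$.* Giving $1/2-\delta$ to each star and $2k\delta/n'$ to everyone else is feasible, so $\mathrm{OPT}\ge(1-\delta)k$. The algorithm's utility is at most $k-\mu/3$. Thus $\mu\le3(\varepsilon+\delta)k$.

For (a), apply Lemma 8(a) to $s^\emptyset$, $s^{\{j\}}$ and the event that $j$ is selected. Under $s^\emptyset$, each of the $n'\ge n/2$ ordinary candidates receives $\Omega(1/\varepsilon)$ queries in expectation.

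For (b), apply Lemma 8(b) to the same event with $s=s^{\{j\}}$, $K=\{j\}$ and $\rho=1$, lowering the score of $j$ to $1/2$.

Part (c) follows from (b) if $n'<48k$. Otherwise, put each ordinary candidate in $B$ independently with probability $\rho=48k/n'$. The third consequence gives
$$\sum_{j\text{ ordinary}}\rho\,\mathbb E[p_j(s^B)\mid j\in B]\le48\varepsilon k.$$
So some $j$ has $\mathbb E[p_j(s^B)\mid j\in B]\le\varepsilon$. Given $j\in B$, the vector $s^B$ arises from $s^{\{j\}}$ by raising each other ordinary score independently with probability $\rho$. Lemma 8(b), with $b=1/2$ and $\gamma=30\varepsilon$, now gives $Q=\Omega(1/(\rho\varepsilon^2\ell))$. ∎

## 4 Ratio Utility

When $S>k$, the ratio optimum is proportional to the scores and has no corner. This removes the term $n/\varepsilon$.

### 4.1 Upper Bound

**Algorithm 3: Proposal for Ratio Utility**

1. Run the pilot. If it is low, run Algorithm 1.
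2. Otherwise, take the mean $y'_i$ of $m_0$ fresh queries to each candidate and let $X_i=ky_i'/\hat S$. Output $x_i=\lambda X_i+\frac1n\big(k-\lambda\sum_jX_j\big)$.

**Theorem 14.** There is a fair algorithm that is $(1-\varepsilon)$-optimal for ratio utility and has budget
$$O\Big(\Big(n+\frac{k^2}{n\varepsilon}+\frac n{k\varepsilon^2}\Big)\log^5\frac n\varepsilon\Big).$$

*Proof.* Lemma 9 covers a low pilot. Condition on a high pilot satisfying (3). Then $X\in[0,1]^n$, and w.h.p. $|\sum_iX_i-k|\le3\varepsilon k$. It follows that $x\in[0,1]^n$ w.h.p.

The expectation of $x_i$ is $\lambda ks_i/\hat S$ plus a nonnegative term that does not depend on $i$. This target satisfies (1) because $\hat S>k$, and it is at least $(1-101\varepsilon)ks_i/S$. Apply Corollary 7 and rescale $\varepsilon$. ∎

As in Corollary 12, this algorithm inherits the individual fairness of the classifier.

### 4.2 Lower Bounds

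**Theorem 15.** Every fair algorithm that is $(1-\varepsilon)$-optimal for ratio utility has budget
$$Q=\Omega\Big(n+\frac{k^2}{n\varepsilon}+\frac n{k\varepsilon^2\ell}\Big).$$

*Proof.* We prove the three terms separately.

*The term $n$.* If all scores are zero, fairness forces $p_j=\kappa\le1/4$. If $s_j=1$ and all other scores are zero, then $\mathrm{OPT}=1$, so $p_j\ge1-\varepsilon$. The two runs agree until $j$ is queried. Thus on the zero vector, each candidate is queried with probability at least $1/2$.

*The term $n/(k\varepsilon^2\ell)$.* Give $a=\lfloor n/2\rfloor$ candidates score $b$ and the rest score zero. Let $E$ be the event that a uniformly chosen member of the cohort has score zero.

If $b=k/a$, then $p=s$ is feasible, and near-optimality gives $\mathbb P(E)\le\varepsilon$. If $b=(1-8\varepsilon)k/a$, let $z$ be the common selection probability of the zero-score candidates. Fairness gives $k\le nz+ab$, so $nz\ge8\varepsilon k$ and $\mathbb P(E)=(n-a)z/k\ge4\varepsilon$. Apply Lemma 8(b) with $\rho=1$, passing from the second instance to the first. Since $b=O(\kappa)$, the bound follows.

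*The term $k^2/(n\varepsilon)$.* For $k=1$ this is dominated by the previous term, so let $k\ge2$. Put
$$a=\lfloor k/2\rfloor,\qquad c=\frac{k-a}{n-a}\in[\kappa/2,\kappa],\qquad\delta=10\varepsilon.$$
Let $s$ give score $1-c$ to $a$ *strong* candidates and score zero to the rest. Assigning $1$ to the strong candidates and $c$ to the others is feasible, so $\mathrm{OPT}\ge1/(1-c)$. Hence each strong candidate is rejected with probability at most $\varepsilon$.

Obtain $s'$ by lowering the score of one strong candidate $j$ by $\delta$, and let $\zeta=\delta/(n-a+1)$. Assign $1$ to the other strong candidates, $1-\delta+\zeta$ to $j$, and $c+\zeta$ to the rest. This is feasible for $s'$ and has ratio utility at least $1/(1-c)$. So the algorithm still selects each other strong candidate with probability at least $1-\varepsilon$. By fairness, each zero-score candidate has probability at least $p_j-(1-c-\delta)$. Summing,
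$$k\ge(a-1)(1-\varepsilon)+p_j+(n-a)(p_j-1+c+\delta).$$
This rearranges to $(n-a+1)(1-p_j)\ge(n-a)\delta-(a-1)\varepsilon$. Hence $1-p_j\ge\delta/2-\varepsilon=4\varepsilon$.

Apply Lemma 8(a) to the event that $j$ is rejected. Under $s$, each of the $a=\Omega(k)$ strong candidates receives $\Omega(\kappa/\varepsilon)$ queries in expectation. ∎

## References

- [BE95] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
- [BG15] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
- [BHR15] K. Bujok, B. Hambly, C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.*, 2015.
- [BLNSU20] K. Bairaktari, P. Langton, H. L. Nguyen, N. Smedemark-Margulies, J. Ullman. Fair and useful cohort selection. arXiv:2009.02207.
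- [DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.
- [DHPRZ12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
- [DI19] C. Dwork, C. Ilvento. Fairness under composition. ITCS 2019.
- [DIJ20] C. Dwork, C. Ilvento, M. Jagadeesan. Individual fairness in pipelines. arXiv:2004.05167.
- [GFS26] A. Goldberg, G. Fanti, N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069.
- [Hub16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- [KO94] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- [LRDMP17] Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal, D. Parkes. Calibrated fairness in bandits. arXiv:1707.01875.
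- [NPS21] R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories: matchings, flows and other polytopes. STOC 2021.
- [PN26] R. Paes Leme, R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- [ZCL14] Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. ICML 2014.

## A Estimating a Hinge

### A.1 Algorithm

Given $t$ and $\delta$, define
$$m=\Big\lceil L^3\Big(1+\frac t\delta+\frac1{k\varepsilon^2}\Big)\Big\rceil,\qquad T_j=4^jm,\qquad w_j=\sqrt{Lt/T_j}+L/T_j .$$
Let $J$ be the least $j\ge0$ with $w_j\le\delta$. Put $t_j=t+w_j$ for $j<J$, and $t_J=t$.

**Algorithm 4: $\mathtt{hinge}(t,\delta)$**

1. Let $y$ be the mean of $m$ queries. If $y\ge t+1/20$, return $y-t$.
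2. Otherwise set $Z=(y-t_0)_+$.
3. For each $j=1,\dots,J$, independently with probability $4^{-j}$, take four means $y^{(1)},\dots,y^{(4)}$ of $T_{j-1}$ fresh queries each. Let $\bar y$ be their average, and add to $Z$ the *correction* $4^jD_j$, where
$$D_j=\Big((\bar y-t_j)_+-\frac14\sum_{a=1}^4(y^{(a)}-t_{j-1})_+\Big)_+ .$$
4. Return $Z$.

### A.2 Proof of Lemma 5

In the analysis we regard every $D_j$ as drawn, whether or not it is used. The definitions give
$$w_{j+1}\le w_j/2,\qquad w_j^2\le2L(t+w_j)/T_j. \tag{8}$$
Put $\beta=\sqrt{L/m}+L(L+t/\delta)/m$. Using $t/\delta\le1/\varepsilon$, we have $\beta\le\min\{2,3\varepsilon k\}/L$ and $w_0\le2\beta$. Since $\delta\ge\varepsilon/n$, we also have $J\le L$.

*Range.* Convexity gives $D_j\le t_{j-1}-t_j\le w_{j-1}$. By (8) and $w_{J-1}>\delta$ (when $J\ge1$), the corrections total at most
$$\frac4m\sum_{j<J}T_jw_j\le\frac{8L}m\sum_{j<J}\Big(1+\frac t{w_j}\Big)\le16\beta .$$
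Thus $Z\in[0,1]$ and $|Z-(y-t)_+|\le16\beta$ always. W.h.p. $|y-s|\le\beta$, and then
$$|Z-(s-t)_+|\le17\beta\le1/10. \tag{9}$$

*Mean.* Write $d=s-t$ and $h_j(s)=\mathbb E(Y_{T_j}-t_j)_+$. Without its outer positive part, $D_j$ would have mean $h_j(s)-h_{j-1}(s)$. We claim that the outer positive part w.h.p. has no effect. Let $w=w_{j-1}$. By (2), w.h.p. each $y^{(a)}$ is within $(w+|d|)/100$ of $s$. There are then three cases.

1. If $d<-2w$, all the subtracted terms vanish.
2. If $|d|\le2w$, then $y^{(a)}-\bar y\le0.06w\le t_{j-1}-t_j$. So each $(y^{(a)}-t_{j-1})_+$ is at most $(\bar y-t_j)_+$.
3. If $d>2w$, every $y^{(a)}$ exceeds $t_{j-1}$, and the expression equals $t_{j-1}-t_j$.

The means therefore telescope. Without the early return in Step 1, we would have $\mathbb EZ\simeq h_J(s)$.

The early return changes the mean only negligibly. If $d\le2w_0$, it has negligible probability. If $d>2w_0$, the third case applies at every level. Given $y\ge t+1/20$, continuing would then have mean $\simeq(y-t_0)+(t_0-t)=y-t$, which is the value returned.

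Now define
$$h=\min\{h_J,u\},\qquad u(s)=\min\{(d+\delta)_+,\ \max\{\delta,d\}\}.$$
Both $h_J$ and $u$ are nondecreasing, 1-Lipschitz and at least $d_+$, using Jensen's inequality for $h_J$. This proves (a).

By (2), w.h.p. $|Y_{T_J}-s|\le(\delta+|d|)/100$. If $|d|\ge\delta/2$, then $Y_{T_J}-t$ w.h.p. has the sign of $d$, so $h_J(s)\simeq d_+\le u(s)$. If $|d|<\delta/2$, then w.h.p. $(Y_{T_J}-t)_+\le d_++\delta/2\le u(s)$. In either case $h(s)\simeq h_J(s)$. Together with (9), this proves (b).

*Concentration.* If $D_j>0$, then $t+D_j\le\bar y$. The function $z^2/(t+z)$ is increasing for $z>0$, so $D_j\le w_{j-1}$ and (8) give $D_j^2\le2L\bar y/T_{j-1}$. Hence
$$4^j\,\mathbb ED_j^2\le8Ls/m.$$
The $j$-th correction, counted as zero when its level is skipped, thus has variance at most $8Ls/m$ and mean at most $2^{-j}\sqrt{8Ls/m}$. The corrections are independent, so their sum has second moment at most $8(J+1)Ls/m$.

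The difference $Z-(y-t_0)_+$ equals this sum, except on an early return, when it equals $t_0-t\le w_0$. The early return contributes at most
$$w_0^2\,\mathbb P(y\ge t+w_0)\le \frac{w_0^2s}{t+w_0}\le\frac{2Ls}m$$
to the second moment of the difference. Also $\operatorname{Var}((y-t_0)_+)\le s/m$. Altogether,
$$\operatorname{Var}Z=O(L^2s/m)=O(\varepsilon^2ks/L).$$

Let $I'=\{i\in I:s_i>t-\delta\}$ and $\sigma=\sum_{i\in I'}s_i$. For $i\in I'$, clip $Z_i$ to within $17\beta=O(\varepsilon k/L)$ of $(s_i-t)_+$. By (9), this w.h.p. changes nothing. It changes the mean negligibly and does not increase the variance. Bernstein's inequality then gives, w.h.p.,
$$\Big|\sum_{i\in I'}(Z_i-h(s_i))\Big|\le\frac\varepsilon4\big(\sqrt{k\sigma}+k\big)\le\frac\varepsilon2(k+\sigma).$$
For $i\in I\setminus I'$ we have $h(s_i)=0$, so $Z_i$ is nonnegative with negligible mean. These terms w.h.p. total at most $\varepsilon k/2$. This proves (c).

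*Queries.* Step 1 costs $|I|m$ queries. W.h.p., level $j$ is run for at most $2\cdot4^{-j}|I|+L$ candidates, at a cost of $T_j$ each. If $J\ge1$, then (8) and $w_{J-1}>\delta$ give
$$T_J\le8L(t+\delta)/\delta^2\le16L/(\varepsilon^2\kappa).$$
The total is $O\big(L|I|m+L^2/(\varepsilon^2\kappa)\big)$, which proves (d). ∎
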